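# Does Capacity Determine the Recoverable Burst Length of Spatially Coupled LDPC Codes of Large Degree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aref, Rengaswamy and Schmalen found numerically that a spatially coupled LDPC ensemble recovers almost the same erasure burst on an erasure channel as on a Gaussian channel of equal capacity. We ask whether this is a law for all binary memoryless symmetric channels. We answer the question for density evolution of the regular ensemble, when the degrees grow at a fixed rate below capacity and the coupling width grows faster than the degrees. We determine the longest recoverable single burst up to a vanishing error on its natural scale. Its two leading terms do not depend on the channel, and the capacity fixes the third up to a universal constant. For rates at least 1/2, the erasure channel is the unique worst channel of a given capacity, and we find the exact supremum of the gain over it. Two distant bursts on a noisy channel behave differently. Their recoverable length is smaller by a logarithmic factor, and its ratio between channels of equal capacity is unbounded as the rate tends to one.

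## I. Introduction

Spatial coupling raises the belief propagation (BP) threshold of a low-density parity-check (LDPC) ensemble. As the degrees and the coupling width grow, regular spatially coupled (SC-LDPC) ensembles approach the capacity of all binary memoryless symmetric (BMS) channels at once [3], [4]. In this limit, the capacity is the only feature of a memoryless channel that matters for successful decoding.

Bursts are less well understood. Block erasure channels are analyzed in [5]. Protographs and interleavers that resist bursts are designed in [6], [7], and protographs for pulsed jamming are optimized numerically in [9]. In [8], decoding is seen to stall between two bursts, which motivates coupling in two dimensions.

The closest work is [1], continued in [2]. There the maximum recoverable length $b_{\rm BP}$ of a single burst is computed by density evolution (DE). It nearly coincides on the binary erasure channel (BEC) and on the Gaussian channel of the same capacity. The analytic bounds on $b_{\rm BP}$ in these papers assume that there is no noise outside the burst. Scalar bounds on DE, through the Bhattacharyya parameter [10] or the soft bit [11], do not explain the coincidence, because they compare a channel with BECs of other capacities.

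In this paper, we ask how far the capacity determines $b_{\rm BP}$. We fix a BMS channel of capacity $C$ and a rate $0<R<C$. We let the degrees $d_v,d_c$ grow with $d_v/d_c\to1-R$, and take a coupling width $w\gg d_c$. We prove that

$$
b_{\rm BP}=\frac{w}{d_c}\left[\ln d_v+\ln\ln d_v+1+2\ln\frac{\rho\,(C-R)}{R(1-R)}+o(1)\right].\tag{1}
$$

Apart from its capacity, the channel enters only through the factor $\rho$. This factor equals 1 for the BEC and always lies between two positive universal constants. For $R\ge1/2$, every other channel has $1<\rho<2\ln2$, and the upper constant is sharp. The law suggested by [1] is therefore not exact, but it holds on all BMS channels with relative error $O(1/\ln d_c)$. Finally, we show that it breaks down for two bursts.

Continuum limits and potential functions for coupled systems are developed in [12]–[14]. Our conservation law, Lemma 1, is a large-degree analogue of the potential identities used there.

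## II. Preliminaries

### A. The Regular SC-LDPC Ensemble

We use the $(d_v,d_c,w,L,M)$ ensemble of [1], [3]. Each spatial position $z=1,\dots,L$ holds $M$ variable nodes (VNs) of degree $d_v$. Their edges are spread uniformly over the check nodes (CNs), of degree $d_c$, at positions $z,\dots,z+w-1$. The chain is terminated at both ends. All results concern DE, that is, the limit $M\to\infty$.

We fix $R\in(0,1)$, put $\alpha=1-R$, and consider any sequence of ensembles with

$$
d_c\to\infty,\qquad d_v/d_c\to\alpha,\qquad w/d_c\to\infty,\qquad L\ge2w.\tag{2}
$$

The design rate tends to $R$ if also $L/w\to\infty$. We write $\ell=d_v-1$, $r=d_c-1$ and $\tau=r/w$. Then $\tau\to0$, and we may assume $4\le\ell\le r$.

### B. Message Densities

We recall standard facts on symmetric densities of log-likelihood ratios (LLRs) [10, Ch. 4], [13, Sec. II]. Let $\circledast$ and $\boxtimes$ be the VN and CN operations, and let $\Delta_\infty$ and $\Delta_0$ be the perfect and the useless density. Write $\mathsf u\succeq\mathsf v$ if $\mathsf u$ is degraded with respect to $\mathsf v$. Under weak convergence the densities form a compact metric space, the order is closed, and monotone sequences converge. Both operations are bilinear, continuous and order preserving.

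With $s=\tanh^2(\mathrm{LLR}/2)$ and $\lambda=2\ln2$, define

$$
M_k=\mathbb E s^k,\qquad m=1-M_1,\qquad N=M_1-M_2,\qquad \mathfrak B=\mathbb E\sqrt{1-s},
$$

$$
I=1-H=\sum_{k\ge1}\gamma_kM_k,\qquad \gamma_k=\frac1{\lambda k(2k-1)},\qquad\sum_k\gamma_k=1 .
$$

Here $m$ is the minimum mean-square error, $\mathfrak B$ the Bhattacharyya parameter and $I$ the capacity. The functional $N$ vanishes exactly on BECs.

Degradation decreases each $M_k$ and increases $\mathfrak B$. Two comparable densities with the same $M_1$, or the same $\mathfrak B$, are equal. Also, $\mathsf u\succeq\mathrm{BEC}(\varepsilon)$ if and only if $\varepsilon\le1-\mathbb E\sqrt s$. Each $M_k$ is multiplicative under $\boxtimes$, and $\mathfrak B$ is multiplicative under $\circledast$. We have $m\le H\le\mathfrak B\le\sqrt m$, so that $M_1/2\le1-\mathfrak B\le M_1$. Moreover,

$$
H(\mathsf u\circledast\mathsf v)+H(\mathsf u\boxtimes\mathsf v)=H(\mathsf u)+H(\mathsf v),\qquad I(\mathsf u\boxtimes\mathsf v)\ge I(\mathsf u)I(\mathsf v).\tag{3}
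$$

The inequality is Chebyshev's sum inequality for the two decreasing moment sequences.

A direct computation for two binary symmetric channels (BSCs) gives $m(\mathsf u\circledast\mathsf v)=\mathbb E\frac{(1-s)(1-t)}{1-st}$, where $s$ and $t$ are independent and belong to $\mathsf u$ and $\mathsf v$, and $0/0=0$. Hence

$$
0\le m(\mathsf u\circledast\mathsf v)-m(\mathsf u)m(\mathsf v)=\mathbb E\frac{s(1-s)t(1-t)}{1-st}\le N(\mathsf u)M_1(\mathsf v).\tag{4}
$$

In particular, $M_1$ is subadditive under $\circledast$. The function $\frac{(1-s)(1-t)}{1-st}=\big(1+\frac s{1-s}+\frac t{1-t}\big)^{-1}$ is concave in each variable. By Jensen's inequality, $M_1/m$ is superadditive under $\circledast$. Bounds of this type go back to [11].

### C. Burst Channel Model

Fix a BMS channel with density $\mathsf c$ and capacity $C>R$. A burst of length $b$ erases $b$ consecutive positions. Put $\mathsf c_z=\Delta_0$ in a burst, $\mathsf c_z=\mathsf c$ elsewhere in $[1,L]$, and $\mathsf c_z=\Delta_\infty$ outside $[1,L]$. If there are several bursts, at least $w$ positions separate any two of them.

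One DE iteration maps $\mathsf q$ to $\mathsf p$, where

$$
\mathsf x_z=\mathsf c_z\circledast\mathsf q_z,\qquad
\mathsf a_u=\Big(\frac1w\sum_{u-w<z\le u}\mathsf x_z\Big)^{\boxtimes r},\qquad
\mathsf p_z=\Big(\frac1w\sum_{z\le u<z+w}\mathsf a_u\Big)^{\circledast\ell}.\tag{5}
$$

Started from $\mathsf q\equiv\Delta_0$, the iterates improve monotonically to a fixed point. The bursts are *recovered* if $\mathsf x\equiv\Delta_\infty$ at this fixed point.

Let $b_{\rm BP}$ be the largest $b\le L$ for which every single burst of length $b$ is recovered. In [1], the burst may start and end inside a position. By monotonicity, this changes the bounds below by $O(1)=o(w/d_c)$ positions, so (1) holds for that definition too.

The *load* of CN position $u$ is $W_u=\tau\sum_{u-w<z\le u}m(\mathsf x_z)$. It satisfies

$$
M_1(\mathsf a_u)=(1-W_u/r)^r\le e^{-W_u}.\tag{6}
$$

## III. The Maximum Burst Length in the Large-Degree Regime

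The channel acts only within $O(1/\tau)$ positions of the two edges of a burst. We first describe one edge on this scale. We then join two edges through the CNs that see the whole burst.

### A. The Edge of a Long Burst

A *profile* is a piecewise continuous family of densities indexed by $\zeta\in\mathbb R$. Values at jumps are ignored.

Given a profile $\mathsf x$, take a Poisson process of rate 1 on $(-\infty,\zeta]$. Draw an independent message of density $\mathsf x(\xi)$ at each of its points $\xi$, and combine these messages by the CN rule. Call the resulting density $(\mathcal A\mathsf x)(\zeta)$. Define $(\mathcal P\mathsf a)(\zeta)$ in the same way, with rate $\alpha$, the interval $[\zeta,\infty)$ and the VN rule. The infinite combinations are monotone limits over bounded intervals.

Both maps preserve order. For $\mathsf a=\mathcal A\mathsf x$ and $\mathsf p=\mathcal P\mathsf a$, we have

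$$
M_k(\mathsf a(\zeta))=e^{-\int_{-\infty}^\zeta(1-M_k(\mathsf x))},\qquad
\mathfrak B(\mathsf p(\zeta))=e^{-\alpha\int_\zeta^\infty(1-\mathfrak B(\mathsf a))}.\tag{7}
$$

The profiles $\mathsf a$ and $\mathsf p$ degrade as $\zeta$ grows and are Lipschitz in total variation. Conditioning on the points in a short interval gives, in the weak sense,

$$
\mathsf a'=\mathsf a\boxtimes\mathsf x-\mathsf a,\qquad \mathsf p'=\alpha(\mathsf p-\mathsf p\circledast\mathsf a).\tag{8}
$$

We call $\mathsf x$ a *front* if $\int_{-\infty}^0m(\mathsf x)$ and $\int_0^\infty M_1(\mathsf a)$ are finite. By (7), $\mathsf a$ and $\mathsf p$ then tend to $\Delta_\infty$ at $-\infty$ and to $\Delta_0$ at $+\infty$.

**Lemma 1.** *Let $\mathsf x$ be a front, $\mathsf a=\mathcal A\mathsf x$ and $\mathsf p=\mathcal P\mathsf a$. For a density $\mathsf d$, put $E_{\mathsf d}=H(\mathsf d\circledast\mathsf p)+\alpha I(\mathsf a)$. Then $E_{\mathsf d}(-\infty)=\alpha$ and $E_{\mathsf d}(+\infty)=H(\mathsf d)$. The function $E_{\mathsf d}$ is nondecreasing on any interval where $\mathsf x\preceq\mathsf d\circledast\mathsf p$, and constant on any interval where equality holds.*

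*Proof.* The limits follow from those of $\mathsf a$ and $\mathsf p$. By (8) and (3),

$$
E_{\mathsf d}'=\alpha\big[H(\mathsf a\boxtimes(\mathsf d\circledast\mathsf p))-H(\mathsf a\boxtimes\mathsf x)\big].\qquad\blacksquare
$$

The DE map at the left edge of an infinite burst is

$$
\mathcal T\mathsf x=\mathsf c\circledast\mathcal{PA}\mathsf x\ \text{ on }\zeta\le0,\qquad \mathcal T\mathsf x=\mathcal{PA}\mathsf x\ \text{ on }\zeta>0 .
$$

Let $\mathsf x^0$ be the BEC profile with erasure probability $0$ for $\zeta\le0$ and $x^0(\zeta)=R/(R+\alpha e^{-\zeta})$ for $\zeta>0$. On $\zeta>0$, (7) gives $M_1(\mathcal A\mathsf x^0)=1/(Re^\zeta+\alpha)$ and $\mathcal{PA}\mathsf x^0=\mathsf x^0$. Thus $\mathcal T\mathsf x^0\succeq\mathsf x^0$, and the monotone limit

$$
\mathsf x^*=\lim_{n\to\infty}\mathcal T^n\mathsf x^0
$$

exists. It is a fixed point of $\mathcal T$, by monotone convergence in the first formula of (7) and dominated convergence in the second. Define

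$$
\sigma_+=\int_0^\infty M_1(\mathsf x^*),\qquad\sigma_-=\int_{-\infty}^0m(\mathsf x^*),\qquad\sigma=\sigma_+-\sigma_-.
$$

So $\sigma_+$ is the load that decoding removes inside the burst, and $\sigma_-$ is the load that remains outside it. We have $\sigma_+\le\int_0^\infty(1-x^0)=\ln(1/R)$. Finiteness of $\sigma_-$ is part of Theorem 1.

**Lemma 2.** *Let $\mathsf x\succeq\mathcal T\mathsf x$ and $\mathsf x(+\infty)=\Delta_0$.*

*(a) Then $\mathsf x\succeq\mathsf x^*$.*

*(b) If also $\mathsf x=\mathcal T\mathsf x$ and $\int_{-\infty}^0m(\mathsf x)<\infty$, then this integral equals $\sigma_-$, and $\mathsf x=\mathsf x^*$ on $\zeta>0$. Moreover, $\mathsf a=\mathcal A\mathsf x$ and $\mathsf p=\mathcal P\mathsf a$ satisfy*

$$
\alpha I(\mathsf a(0))=I(\mathsf p(0)),\qquad I(\mathsf c\boxtimes\mathsf p(0))=C-R.\tag{9}
$$

*Proof.* (a) For $\zeta>0$, let $x(\zeta)$ be the largest $\varepsilon$ with $\mathsf x(\zeta)\succeq\mathrm{BEC}(\varepsilon)$. Put $a=\exp(-\int_0^\zeta x)$ and $p=\exp(-\alpha\int_\zeta^\infty a)$. Monotonicity of $\mathcal T$ gives $\mathsf x\succeq\mathrm{BEC}(p)$, so $x\ge p$.

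Since $x\to1$, we have $p+\alpha a\to1$. Also $(p+\alpha a)'=\alpha a(p-x)\le0$, so $p+\alpha a\ge1$. It follows that $p(0)\ge R$ and $p'=\alpha ap\ge p(1-p)$. Hence $p\ge x^0$ and $\mathsf x\succeq\mathsf x^0$. Applying $\mathcal T$ repeatedly gives $\mathsf x\succeq\mathsf x^*$.

(b) Both $\mathsf x$ and $\mathsf x^*$ are now fronts. For either of them, Lemma 1 gives $E_{\Delta_0}(0)=1$ and $E_{\mathsf c}(0)=\alpha$. The first equation is the first identity of (9). Their difference is $H(\mathsf p(0))-H(\mathsf c\circledast\mathsf p(0))=R$, which is the second identity by (3).

Thus $\sum_k\gamma_kM_k(\mathsf c)M_k(\mathsf p(0))$ has the same value for the two fronts. The terms are ordered by (a), and $M_1(\mathsf c)>0$. So the fronts have the same $M_1(\mathsf p(0))$, and hence the same $\mathsf p(0)$. By the second formula of (7) and continuity, their ordered profiles $\mathsf a$ have the same $\mathfrak B$ on $[0,\infty)$, and therefore agree there. This gives $\mathsf x=\mathsf x^*$ on $\zeta>0$ and $M_1(\mathsf a(0))=e^{-\sigma_-}$. ∎

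### B. Passing to the Limit

A *state* is a convex combination $\mathsf q$ of two consecutive DE iterates, or the DE fixed point, together with the $\mathsf x,\mathsf a,\mathsf p$ of (5). Every state has $\mathsf p\preceq\mathsf q$. Indeed, $\mathsf q^{(t+1)}\preceq\mathsf q\preceq\mathsf q^{(t)}$ implies $\mathsf p\preceq\mathsf q^{(t+1)}$.

For each ensemble in (2), choose a state and an origin $z_0$, and let $\zeta$ stand for position $z_0+\lceil\zeta/\tau\rceil$. Each of $\mathsf q,\mathsf a,\mathsf p$ changes by at most $\tau$ in total variation between neighboring positions. By the Arzelà–Ascoli theorem, they converge locally uniformly along a subsequence. We may assume that the channel converges too, to a piecewise constant profile $\mathsf c(\zeta)$. We call the resulting profiles a *limit at $z_0$*.

**Lemma 3.** *Every limit satisfies $\mathsf a\succeq\mathcal A\mathsf x$ and $\mathsf p\preceq\mathcal P\mathsf a$. We have $\mathsf a=\mathcal A\mathsf x$ and $\int_{-\infty}^0m(\mathsf x)<\infty$ if*

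$$
\lim_{K\to\infty}\limsup\ \tau\sum_{K/\tau<j\le2w}m(\mathsf x_{z_0-j})=0,\tag{10}
$$

*and we have $\mathsf p=\mathcal P\mathsf a$ if*

$$
\lim_{K\to\infty}\limsup\ \tau\sum_{K/\tau<j\le w+K/\tau}M_1(\mathsf a_{z_0+j})=0.\tag{11}
$$

*Proof.* Fix $\zeta$ and $K>|\zeta|$. The $r$ inputs of a CN at $\zeta$ choose their positions independently. Those in $[-K,\zeta]$ converge to a Poisson process of rate 1. Make all other inputs perfect. This improves the output, and by (6) it raises $M_1$ by at most the sum in (10). The modified output converges to $\mathcal A\mathsf x$ truncated at $-K$. Letting $K\to\infty$ gives $\mathsf a\succeq\mathcal A\mathsf x$. Under (10), both sides have the same $M_1$ and are equal, and Fatou's lemma gives the finite integral.

At a VN, make the inputs from beyond $K$ useless. This degrades the output and raises $\mathfrak B$ by at most the sum in (11), since $1-\mathfrak B\le M_1$ and $\ell/w\le\tau$. The remaining inputs converge to a Poisson process of rate $\alpha$, and we conclude in the same way. ∎

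**Lemma 4.** *Suppose that decoding fails along the sequence (2). At the DE fixed point, put $W=\max_uW_u$ and $\mu=\ell(1-W/r)^r$.*

*(a) We have $\mu\le4\ln r$, so $W\to\infty$. Also $M_1(\mathsf p_z)\ge\mu/(1+\mu)$ for all $z$.*

*(b) Let $z^*$ be the first position with load at least 1. Then (10) holds at any origins $z_0\le z^*+O(1/\tau)$.*

*(c) Every limit at $z^*$ is a front with $\mathsf x\preceq\mathsf c(\zeta)\circledast\mathcal{PA}\mathsf x$. Some burst lies within $O(1/\tau)$ positions of $z^*$.*

*Proof.* (a) Let $y=\max_z\mathfrak B(\mathsf x_z)>0$. Then $m(\mathsf a_u)\le ry$, so $y\le(ry)^{\ell/2}$. As $\ell\ge4$, this forces $y\ge r^{-2}$. On the other hand, $M_1(\mathsf a_u)\ge\mu/\ell$ for all $u$, so $y\le(1-\mu/\ell)^{\ell/2}\le e^{-\mu/2}$. Hence $\mu\le4\ln r$. The last claim follows from superadditivity of $M_1/m$.

(b) For $u<z^*$ we have $M_1(\mathsf a_u)\ge1/4$, so $\mathfrak B(\mathsf a_u)\le7/8$. Therefore

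$$
m(\mathsf x_{z^*-j})\le\mathfrak B(\mathsf p_{z^*-j})\le\exp\Big(-\frac{\ell\min(j,w)}{8w}\Big),\qquad j\ge0.
$$

Summing gives (10), because $\ell/w\sim\alpha\tau$ and $re^{-\ell/8}\to0$.

(c) By (b) and Lemma 3, $\mathsf a=\mathcal A\mathsf x$ and $\mathsf x\preceq\mathsf c(\zeta)\circledast\mathcal P\mathsf a$. Since $1\le W_{z^*}\le1+\tau$, we get $\int_{-\infty}^0m(\mathsf x)=1$. If $\int_0^\infty M_1(\mathsf a)$ were infinite, (7) would give $\mathcal P\mathsf a\equiv\Delta_\infty$ and $\mathsf x\equiv\Delta_\infty$. So $\mathsf x$ is a front.

If the rescaled distance from $z^*$ to the nearest burst were unbounded, some limit would have $\mathsf c(\zeta)\preceq\mathsf c$ everywhere. Lemma 1 would then give $\alpha\le H(\mathsf c)$, contrary to $C>R$. ∎

### C. The Expansion

**Theorem 1.** *Let $\mathsf c$ be a BMS channel of capacity $C>R$, and assume (2). Then $\sigma$ is finite, and (1) holds with*

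$$
\rho=\rho(\mathsf c,R)=\frac{R(1-R)}{C-R}\,e^{\sigma}.
$$

*Proof.* Let $\Lambda=\ln d_v+\ln\ln d_v$. Consider bursts whose scaled length $\beta=\tau b$ satisfies $\beta-\Lambda\to\theta\in\mathbb R$. Then $b=o(w)$ and $\ln(\beta\ell)=\Lambda+o(1)$. We pass to subsequences freely.

Number the positions so that the burst is $1,\dots,b$. The reflection $z\mapsto b+1-z$, $u\mapsto b+w-u$ preserves the form of (5). Every statement about the left edge therefore has a counterpart at the right edge.

For a state, put $G=\tau\sum_{z=1}^bM_1(\mathsf x_z)$. The burst carries load $\beta-G$. Counting the burst positions in each window and using (6), we obtain

$$
M_1(\mathsf a_u)\le\exp\big(G-\tau\min(u,\,b,\,w+b-u)\big),\qquad1\le u\le w+b.\tag{12}
$$

Note that $re^{-\beta}\to0$. If $G$ is bounded, (12) therefore implies (11) at the origin $0$. Every limit there then has $\mathsf p=\mathcal P\mathsf a$ and $M_1(\mathsf a(\zeta))=O(e^{-\zeta})$. Since $\mathsf q\succeq\mathsf p$, it also has $\mathsf x(+\infty)=\Delta_0$.

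*Step 1: if the burst at the center of the chain is recovered, then $\theta\le1+2\sigma$.*

Along the interpolated DE iterates, $G$ moves continuously from $0$ towards $\beta$. Choose the state with $G=2\sigma_++1$. By Lemma 3 and $\mathsf q\succeq\mathsf p$, its limit at either edge satisfies $\mathsf x\succeq\mathcal T\mathsf x$. Hence $\mathsf x\succeq\mathsf x^*$ by Lemma 2(a).

Fix $K$ and let $\sigma_K=\int_{-K}^0m(\mathsf x^*)$. The burst positions within $K/\tau$ of the two edges contribute at most $2\sigma_++o(1)$ to $G$. A CN position with $b+K/\tau\le u\le w-K/\tau$ sees the burst and $K/\tau$ positions on each side. Its load is therefore at least $\beta-G+2\sigma_K-o(1)$.

Use this bound for such $u$, and (12) for the others. Subadditivity of $M_1$ gives, for $z$ in the burst,

$$
M_1(\mathsf x_z)\le\frac\ell w\sum_{z\le u<z+w}M_1(\mathsf a_u)
\le\ell e^{-\beta+G-2\sigma_K+o(1)}+O\big(e^{-\tau z}+e^{-\tau(b-z)}+Ke^{-\beta}\big).
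$$

The implied constant does not depend on $K$. Summing over the remaining burst positions and taking the limit yields

$$
2\sigma_++1\le2\sigma_++e^{-\theta+1+2\sigma_+-2\sigma_K}+O(e^{-K}).
$$

Letting $K\to\infty$ gives $\theta\le1+2\sigma$. This argument also covers $\sigma=-\infty$, in which case recovery is impossible.

*Step 2: if some burst is not recovered, then $\sigma$ is finite and $\theta\ge1+2\sigma$.*

Lengthening the chain degrades DE, so we may assume that the burst is at least $w$ positions from both ends. Consider the DE fixed point, with $W$, $\mu$ and $z^*$ as in Lemma 4.

By Lemma 4(c), $z^*\ge-O(1/\tau)$. So (10) holds at the origin $0$. The positions before $z^*$ contribute less than 1 to any load, so the positions $z\le0$ contribute $O(1)$. The same holds on the right, and thus $W\le\beta-G+O(1)$.

Put $v=\beta\mu$. As $W=O(\ln r)$, the definition of $\mu$ gives

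$$
\ln v=\Lambda-W+o(1).\tag{13}
$$

With Lemma 4(a), it follows that

$$
\frac{\beta\mu}{1+\mu}\le G\le\ln v+O(1).
$$

The right side is at most $O(\ln\ln r)=o(\beta)$, so $\mu\to0$. Then $v/2\le\ln v+O(1)$, so $v$ and $G$ are bounded.

Now (10) and (11) both hold, and the limits at both edges are fixed points of $\mathcal T$ to which Lemma 2(b) applies. In particular, $\sigma_-<\infty$ and $W_0\to\sigma_-$. A window of maximal load must meet the burst, because $W\to\infty$. Its part left of the burst lies in $(-w,0]$, and similarly on the right. Hence

$$
W\le\beta-G+2\sigma_-+o(1).
$$

To bound $G$, use the limits within $K/\tau$ of the edges and Lemma 4(a) in between, and let $K\to\infty$. This gives $G\ge2\sigma_++v-o(1)$. Inserting both bounds in (13), we obtain

$$
\theta\ge2\sigma+v-\ln v-o(1)\ge2\sigma+1-o(1).
$$

*Step 3: conclusion.* By Step 1, decoding fails for $\theta>1+2\sigma_+$. Step 2 then shows that $\sigma$ is finite. Recovery is monotone in the burst, so the two steps give $\tau b_{\rm BP}=\Lambda+1+2\sigma+o(1)$. Replacing $\tau$ by $d_c/w$ changes the left side by $o(1)$. ∎

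**Remark 1:** The theorem gives no rate for the $o(1)$ term, and (1) is only a rough guide at small degrees. On a noiseless channel, where $\rho=1$ by Theorem 2, dropping this term gives $1.79$ for $(d_v,d_c,w)=(3,6,3)$ and $2.05$ for $(4,8,4)$. The values computed in [1] are $1.61$ and $1.90$.

## IV. The Dependence on the Channel

The gap to capacity enters (1) through the product $\rho\,(C-R)$. We now bound the factor $\rho$.

**Theorem 2.** *Let $\mathsf c$ be a BMS channel of capacity $C$, and let $0<R<C$.*

*(a) If $\mathsf c$ is a BEC, then $\rho=1$. In general, $e^{-(1-R)}\le\rho\le4^{1-R}\cdot2\ln2$.*

*(b) If $R\ge1/2$ and $\mathsf c$ is not a BEC, then $1<\rho<2\ln2$.*

*(c) If $\mathsf c$ is not a BEC, then $\rho\to2\ln2\cdot C/M_1(\mathsf c)$ as $R\uparrow C$. In particular, the constant $2\ln2$ in (b) cannot be lowered.*

*Proof.* Let $\mathsf a=\mathcal A\mathsf x^*$ and $\mathsf p=\mathcal P\mathsf a$. On $\zeta\ge0$, put

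$$
A=\alpha M_1(\mathsf a),\qquad U=M_1(\mathsf p),\qquad P=1-U,\qquad D=A-U .
$$

Here $\mathsf x^*=\mathsf p$ and $P\ge R$. By (8) and (4),

$$
A'=-AP,\qquad P'=AP-\delta,\qquad0\le\delta\le A\,N(\mathsf p).\tag{14}
$$

Hence $D(\zeta)=\int_\zeta^\infty\delta\ge0$. By (7), $e^\zeta A$ increases to $S=\alpha e^\sigma$. Integrating $(\ln A)'=-1+U$ and $(\ln(A/P))'=-1-D+\delta/P$ gives

$$
\ln S=\ln A(0)+\int_0^\infty U=\ln\frac{A(0)}{P(0)}+\int_0^\infty\Big(\frac\delta P-D\Big).\tag{15}
$$

Put $g=1-R/C$ and $S_0=g/(1-g)=(C-R)/R$, so that $\rho=S/S_0$. The weights $\omega_k=\gamma_kM_k(\mathsf c)/C$ sum to 1, and (9) says that $g=\sum_k\omega_kM_k(\mathsf p(0))$. With $N_0=N(\mathsf p(0))$, this and (3) give

$$
\alpha I(\mathsf a(0))=I(\mathsf p(0))\le g\le U(0)-(1-\omega_1)N_0.\tag{16}
$$

*Part (a).* For a BEC, all densities in the construction of $\mathsf x^*$ are BECs. Then $\delta=D=0$ and $U(0)=g$, so $S=S_0$.

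In general, $(1-A)(1-P)\ge0$ gives $D\le AP=-A'$, so $\int_0^\infty D\le\alpha$. Also $A(0)/P(0)\ge U(0)/P(0)\ge S_0$. By (15), $\rho\ge e^{-\alpha}$.

For the upper bound, let $y=\sqrt{m(\mathsf a)}$. Then $U\le A=\alpha(1-y^2)$, and $A(0)\le\lambda g$ by (16). By (16) and (7),

$$
\ln(1-g)\le\ln H(\mathsf p(0))\le\ln\mathfrak B(\mathsf p(0))\le-\alpha\int_0^\infty(1-y).
$$

The first form of (15) now gives $\ln\rho\le\ln\lambda+\alpha\int_0^\infty y(1-y)$. Since $P\ge1-A\ge y^2$, we have $(y^2)'=(1-y^2)P\ge(1-y^2)y^2$. Thus $y(1-y)\le2y'/(1+y)$, and the integral is at most $2\ln2$.

*Part (b), upper bound.* Since $P\ge1-A$, we have $(\ln\frac A{1-A})'\le-1$. Hence $S\le A(0)/(1-A(0))$. Jensen's inequality gives, for any density with $M_1=t$,

$$
\lambda I\ge\sum_{k\ge1}\frac{t^k}{k(2k-1)}\ge\frac t{1-t/6},\tag{17}
$$

where the last step uses $k(2k-1)\le6^{k-1}$. Apply this to $\mathsf a(0)$. By (16) and $\alpha\le1/2$, we get $1/A(0)\ge1/(\lambda g)+1/3$. Therefore

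$$
\frac1S\ge\frac1{\lambda g}-\frac23=\frac1{\lambda S_0}+\frac1\lambda-\frac23>\frac1{\lambda S_0}.
$$

*Part (b), lower bound.* We first show that $N_0>0$. If $N(\mathsf u)>0$ and $\mathsf v\ne\Delta_\infty$, then $N(\mathsf u\circledast\mathsf v)>0$, because the sum of the two LLRs lies in $(0,\infty)$ with positive probability. By (7), $\mathsf p(\zeta)\neq\Delta_\infty$ for all $\zeta$. So $N(\mathsf x^*)>0$ on $\zeta<0$. Again by (7),

$$
\ln\frac{M_1(\mathsf a(\zeta))}{M_2(\mathsf a(\zeta))}=\int_{-\infty}^\zeta N(\mathsf x^*),\tag{18}
$$

so $N(\mathsf a)>0$ everywhere. With positive probability, the Poisson process defining $\mathsf p(0)$ has exactly one point in $[0,1]$. Hence $N_0>0$.

Now suppose that $S\le S_0$. The same process has no point in $[0,\zeta]$ with probability $e^{-\alpha\zeta}$, so $N_0\ge e^{-\zeta/2}N(\mathsf p(\zeta))$. As $A\le Se^{-\zeta}$, (14) gives $\delta\le S_0N_0e^{-\zeta/2}$.

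Since $A(0)\le1/2$, we have $\ln\frac{A(0)}{U(0)}\ge\frac{D(0)}{A(0)}\ge2\int_0^\infty\delta$. Also $\int_0^\infty D=\int_0^\infty\zeta\delta$. Thus (15) yields

$$
\ln S\ge\ln\frac{U(0)}{1-U(0)}-\int_3^\infty(\zeta-3)\,\delta\,d\zeta
\ge\ln S_0+\big[4(1-\omega_1)-4e^{-3/2}S_0\big]N_0.\tag{19}
$$

The second step uses (16) and the fact that $\ln\frac t{1-t}$ has slope at least 4.

It remains to show that the bracket is positive. Let $\phi(t)=\frac t6+\frac{t^2}{15}+\frac{t^3}{28}+\frac{t^4}{45}$. By (17) and $M_1(\mathsf c)\ge C$, we have $1/\omega_1\ge1+\phi(C)$. The function $\phi$ is convex, with $\phi(1)>0.291$ and $\phi'(1)<0.5<2\phi(1)$. Its tangent at 1 gives $\phi(C)\ge\phi(1)(2C-1)\ge\phi(1)S_0$, where we used $R\ge1/2$. Consequently,

$$
4(1-\omega_1)\ge\frac{4\phi(1)}{1+\phi(1)}S_0>0.9\,S_0>4e^{-3/2}S_0 .
$$

So (19) gives $S>S_0$, a contradiction.

*Part (c).* Let $R\uparrow C$. Then $A(0)\le\lambda g\to0$. Since $P\ge1-A(0)$, (14) gives $\int_0^\infty A=O(A(0))$. From $U\le A$ and $\delta\le A^2$, we obtain $S\sim A(0)\sim U(0)$.

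For $\zeta<0$, we have $\alpha M_1(\mathsf a(\zeta))\le e^{-\zeta}A(0)$. So for each fixed $\zeta<0$, (7) gives $\mathsf p(\zeta)\to\Delta_0$ and $\mathsf x^*(\zeta)\to\mathsf c$. As $N(\mathsf c)>0$, Fatou's lemma and (18) show that $M_2(\mathsf a(0))=o(M_1(\mathsf a(0)))$. Therefore

$$
I(\mathsf p(0))=\alpha I(\mathsf a(0))\sim\gamma_1A(0)\sim\gamma_1U(0).
$$

This means that $\sum_{k\ge2}\gamma_kM_k(\mathsf p(0))=o(U(0))$. Hence $S_0\sim g\sim\omega_1U(0)$ and $\rho\to1/\omega_1$, as claimed.

Finally, mix a BEC of capacity above $1/2$ with a small fraction of a fixed nontrivial BSC. This makes $C/M_1(\mathsf c)$ arbitrarily close to 1, which proves sharpness. ∎

**Remark 2:** Let $R\ge1/2$ and assume (2). The Gaussian channel eventually tolerates a strictly longer burst than the BEC of the same capacity. For any two fixed channels of equal capacity, the difference is eventually less than $0.66\,w/d_c$, since $2\ln(2\ln2)<0.66$. The burst length itself grows like $(w/d_c)\ln d_c$.

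## V. The Burst Length for Several Bursts

Without noise, bursts separated by $w$ positions share no CN and are decoded independently [2, Remark 3]. With noise, two bursts can each stop one decoding wave, as observed numerically in [8]. The undecoded stretch between them then supplies the load that a single burst must supply by itself. Much shorter bursts therefore suffice to stop the decoder.

**Theorem 3.** *Let $\mathsf c$ be a BMS channel with $R<C<1$, and assume (2). Consider bursts of length $b$, with $b\,d_c/w\to\beta\in(0,\infty)$, separated by at least $w$ positions. For all ensembles far enough along the sequence, the following hold.*

*(a) If $\beta<\ln\big(1+\frac{C-R}{m(\mathsf c)}\big)$, every set of such bursts is recovered.*

*(b) If $\beta>\frac2R\ln\frac{4(1-R)}{R\,m(\mathsf c)}$, no pair of such bursts is recovered, however far apart they are.*

*Proof.* Write $\varepsilon=m(\mathsf c)$, so that $0<\varepsilon<\alpha$.

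(a) Suppose that decoding fails along a subsequence. Take the front of Lemma 4(c), and let $\mathsf a=\mathcal A\mathsf x$ and $\mathsf p=\mathcal P\mathsf a$. Since $\tau w\to\infty$, exactly one burst $[\zeta_1,\zeta_2]$ survives in the limit, and it has length $\beta$. We have $\mathsf x\preceq\mathsf p$ on this interval and $\mathsf x\preceq\mathsf c\circledast\mathsf p$ outside it.

Lemma 1 gives $E_{\mathsf c}(\zeta_1)\ge\alpha$ and $E_{\mathsf c}(\zeta_2)\le1-C$. Put $J=\alpha I(\mathsf a)$. As $H(\mathsf c\circledast\mathsf p)$ is nondecreasing,

$$
J(\zeta_1)-J(\zeta_2)\ge C-R .
$$

Write $\mathfrak B(\mathsf p(\zeta_2))=e^{-y}$. Beyond $\zeta_2$ we have $m(\mathsf x)\le\varepsilon$, so (7) gives

$$
y\ge\frac\alpha2\int_{\zeta_2}^\infty M_1(\mathsf a)\ge\frac{J(\zeta_2)}{2\varepsilon}>0 .
$$

Inside the burst, (8) and (3) give $-J'\le JH(\mathsf x)\le Je^{-y}$. Therefore

$$
\beta\ge e^y\ln\frac{J(\zeta_1)}{J(\zeta_2)}\ge e^y\ln\Big(1+\frac{C-R}{2\varepsilon y}\Big)\ge\ln\Big(1+\frac{C-R}\varepsilon\Big).
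$$

The last step uses Bernoulli's inequality and $e^y\ge2y$. This contradicts the assumption on $\beta$.

(b) For numbers $q_z\in[0,1]$, put $a_u=\exp(-\tau\sum_{u-w<z\le u}m(\mathsf c_z)q_z)$. By (4) and (6), DE preserves the bounds $m(\mathsf q_z)\ge q_z$ provided that

$$
\Big(1-\frac1w\sum_{z\le u<z+w}a_u\Big)^\ell\ge q_z\quad\text{for all }z.\tag{20}
$$

It suffices to find such numbers that are positive on the bursts.

On $[0,\beta]$, define $a$ and $Q$ by $a(0)=1$, $a'=-aQ$ and $Q=1-R/2-\alpha a$. For $\zeta>\beta$, put $Q=Q(\beta)$ and $a'=-\varepsilon aQ$. Then $R/2\le Q\le1-R/2$. The assumption on $\beta$ gives

$$
\frac{\alpha a(\beta)}\varepsilon\le\frac{\alpha e^{-R\beta/2}}\varepsilon<\frac R4\le Q(\beta)(1-Q(\beta))\le-Q(\beta)\ln Q(\beta).
$$

On $[0,\beta]$ we have $(\ln Q)'=\alpha a$. So there is a $\kappa>0$ such that, for all $\zeta\ge0$,

$$
\alpha\int_\zeta^\infty a\le\ln\frac{Q(\beta)}{Q(\zeta)}+\frac{\alpha a(\beta)}{\varepsilon Q(\beta)}\le-\ln Q(\zeta)-\kappa.\tag{21}
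$$

Number the positions from the start of the first burst to the end of the second as $1,\dots,n$, where $n\ge w$. Put $q_z=Q(\tau\min(z,n+1-z))$ on these positions, and $q_z=0$ elsewhere.

The window of a CN attached to these positions meets $[1,n]$ in an initial segment, in a final segment, or in $w$ positions. If it meets $j$ positions, then $a_u\le e^{-\tau j\varepsilon R/2}$. Full windows therefore contribute $o(1)$ to the next sum, and dominated convergence applies to the other two kinds. Uniformly in $1\le z\le n$,

$$
\frac\ell w\sum_{z\le u<z+w}a_u\le\alpha\int_{\tau z}^\infty a+\alpha\int_{\tau(n+1-z)}^\infty a+o(1).
$$

One of the two lower limits is at least $r/2$, so that integral tends to zero. By (21), the left side of (20) is at least $q_ze^{\kappa-o(1)}$. Thus (20) holds eventually. ∎

**Remark 3:** On every fixed channel with $R<C<1$, a second burst lowers the recoverable length from order $(w/d_c)\ln d_c$ to order $w/d_c$. The capacity no longer determines this length, even up to a universal factor. To see this, take $1-C=(1-R)/2$. On the BEC, decoding fails once $\beta>\frac2R\ln\frac8R$, which stays bounded as $R\to1$. On the BSC of the same capacity, with crossover probability $p$, we have $m(\mathsf c)\le4p$ and $C-R\ge p\log_2(1/p)$. Decoding succeeds for $\beta<\ln(1+\frac14\log_2\frac1p)$, which tends to infinity as $R\to1$.

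## VI. Conclusion

We have determined the longest single erasure burst that regular SC-LDPC ensembles recover under DE in the large-degree regime (2), on every BMS channel with capacity above the rate. The capacity fixes this length up to $O(w/d_c)$, which is a fraction $O(1/\ln d_c)$ of it. For rates at least $1/2$, the BEC formula is an asymptotic guarantee for every channel of the same capacity. For two distant bursts on a noisy channel, the recoverable length is only of order $w/d_c$, and it can depend strongly on the channel.

Our results do not cover fixed small degrees, such as those simulated in [1]. We also leave open whether the BEC is the worst channel at rates below $1/2$, and the exact constant for two bursts.
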